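# The Price of Monotone Rules in an Intruder Classification Game with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the intruder classification game of Dritsoula, Loiseau and Musacchio, a defender watches $N$ time slots and tries to tell a strategic spy from a spammer who hits the file server at random. Thresholds on the number of hits are optimal there, but they require a counter. We study a defender who has a clock and only a fixed number $w\ge3$ of memory states. We assume a Bernoulli spammer, and detection and false alarm costs that are proportional to $N$ and not too small. Up to powers of $\log\log N$, the defender's excess loss per slot at equilibrium is $(\log N)^{-(w-2)}$. If he may use only monotone classifiers, in which an extra hit never cancels an alarm, it is $(\log N)^{-\lfloor (w-1)/2\rfloor}$. Thus, for $w\ge4$ and large $N$, every Nash equilibrium uses classifiers that can punish an intruder for attacking less. The spy exploits monotone classifiers by attacking slightly more often than the spammer and falling silent at every time scale.

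## 1 Introduction

A network monitor that follows many sources at once can devote very little memory to each of them. It is also natural to want its alarms to be easy to justify: a source that is flagged should remain flagged if it commits one more suspicious act. We call such rules *monotone*. This paper shows that, against a strategic attacker, small memory and monotonicity are in conflict, and it measures the conflict.

Dritsoula, Loiseau and Musacchio [1] introduced the game that we use. A spy chooses how often to hit a file server, a spammer hits it at random, and the defender chooses a threshold on the number of hits. In [2], the same authors allow arbitrary classifiers and prove that thresholds on the attacker's reward lose nothing. Loiseau and Roussillon [3] treat uncertainty about the attacker. None of these papers limits the defender's memory. We ask how well he can do when he cannot count, and whether monotone rules are then still enough.

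Testing with finite memory goes back to Hellman and Cover [4]. Managoli and Prabhakaran [5] bound the error of finite-state tests when an adversary chooses the sample distributions from prescribed sets. Our spy may choose any sequence, and he weighs the size of his deviation against the risk of detection.

The closest work concerns the *coin problem*, in which a program with $w$ states must distinguish two sequences of $N$ independent coin tosses. Following Brody and Verbin [6], Steinberger [7] showed that the smallest detectable bias has order $(\log N)^{-(w-2)}$. The corresponding bound on total influence is $O((\log N)^{w-2})$ for monotone programs [7, 8]. Cohen, Ganor and Raz [9] extended the impossibility result to sources in which every toss has a small conditional bias, and Braverman, Garg and Zamir [10] studied growing memory. For independent tosses, an optimal program can always be taken monotone. Our spy, in contrast, can concentrate his hits and can stay silent for long periods.

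Our contributions are the following, for fixed $w\ge3$ and under the assumptions (2) below.

- We give a defense that handles *every* attack sequence at the resolution $(\log N)^{-(w-2)}$ known for independent tosses, up to powers of $\log\log N$.
- We show that monotone classifiers achieve exactly the exponent $\lfloor (w-1)/2\rfloor$. They therefore need $2w-3$ states to reach the exponent that general classifiers reach with $w$.
- To prove this, we refine the influence bound of [7, 8] by taking into account how many silent intervals can cancel an alarm (Lemma 4).

The paper proceeds as follows. Section 2 sets up the game. Section 3 analyzes the two players in turn and ends with the main Theorem. Section 4 illustrates it, and Section 5 concludes.

## 2 Game Model

The intruder is a spy with probability $p$ and a spammer otherwise. His activity is a sequence $x\in\{0,1\}^N$, where $x_t=1$ is a hit on the file server in slot $t$. The spammer hits independently in each slot with probability $\theta$. The spy chooses $x$ freely. A classifier is a function $f:\{0,1\}^N\to\{0,1\}$, where the value $1$ is an alarm.

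**Definition 1.** A classifier has *$w$ states* if it can be computed as follows. A state in $\{1,\dots,w\}$ starts at a fixed value. In slot $t$ it is updated as a function of $t$, $x_t$ and its current value. The final state determines $f(x)$. A classifier is *monotone* if $x\le y$ componentwise implies $f(x)\le f(y)$.

The defender draws a $w$-state classifier at random before the window begins, and the spy does not see the draw. The clock and the update rules can be shared among all monitored sources, and they do not count as memory.

**Notational Conventions:** We write $|x|$ for the number of hits and $x^J$ for $x$ with all slots of the interval $J$ set to $0$. The alarm probability under independent hits of rate $q$ is $\phi_f(q)$. Logarithms are natural, and
$$L=\log N,\qquad k=\left\lfloor \tfrac{w-1}{2}\right\rfloor,\qquad g=w!,\qquad h(u)=u\log(e/u).$$
The positive constants $C,c$ depend only on the parameters in (2) and may change from line to line. Throughout, $N$ is sufficiently large.

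### 2.1 Spy's cost function

As in [1], each hit earns the spy $c_a$ and detection costs him $c_d$:
$$J_A(f,x)=c_d f(x)-c_a|x|.$$

### 2.2 Defender's reward function

A false alarm costs $c_{fa}$. The defender's scaled payoff, again as in [1], is
$$U_D(f,x)=J_A(f,x)-\frac{1-p}{p}\,c_{fa}\,\phi_f(\theta).$$

### 2.3 Players' interactions

Put $\kappa=c_d/(c_aN)$ and $\lambda=(1-p)c_{fa}/(pc_d)$. The defender's *excess loss per slot* is
$$\Gamma(f,x)=-\frac{U_D(f,x)}{c_aN}-\theta=\frac{|x|}{N}-\theta-\kappa\big(f(x)-\lambda\phi_f(\theta)\big).\tag{1}$$
Since $U_D-J_A$ does not depend on $x$, the mixed Nash equilibria (NE) are the saddle points of the finite zero-sum game $\Gamma$. Let $V_w$ be its value over all $w$-state classifiers, and let $V_w^{\rm mon}$ be its value over the monotone ones.

We let $N\to\infty$ with the following parameters fixed:
$$w\ge3,\qquad 0<\theta<1,\qquad \lambda>1,\qquad \kappa>1-\theta.\tag{2}$$
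The condition on $\lambda$ says that flagging everyone is worse than flagging no one. The condition on $\kappa$ says that certain detection outweighs the gain from raising the hit rate from $\theta$ to $1$. With unrestricted memory the value is $O(N^{-1/2})$, because a random threshold can detect $x$ with probability $(|x|/N-\theta)_+/\kappa$.

## 3 Game-Theoretic Analysis

We first bound how fast the alarm probability of a monotone classifier can grow with the hit rate. We then construct a strategy for each player.

### 3.1 Best response analysis

The first lemma is the likelihood ratio argument used for the coin problem [6, 7].

**Lemma 1.** *For $q\in(\theta,1)$, the maximum of $\phi_f(q)-\lambda\phi_f(\theta)$ over $w$-state classifiers is attained by a monotone one.*

*Proof.* Take a maximizer with two final states, alarm and no alarm. We revise its updates in the order $t=1,\dots,N$.

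At step $t$, a pair (reachable state, bit) has some probability $P$ at rate $\theta$ and probability $rP$ at rate $q$. Sending it to state $u$ contributes $P(ra_u-\lambda b_u)$ to the objective, where $a_u,b_u$ are the alarm probabilities from $u$ at rates $q,\theta$. Send it to the maximizing $u$ of least index. This does not decrease the objective.

The values of $r$ sent to a given $u$ form an interval. The likelihood ratio of $u$ is an average of such values, so it lies in that interval. Hence the new state's ratio is nondecreasing in $r$. In turn, $r$ increases with the old state's ratio and with the bit. The last step is a threshold on $r$, so the revised classifier is monotone. ∎

For the rest of this subsection, fix a monotone $w$-state classifier $f$ and a rate $q\in[\theta,(1+\theta)/2]$.

**Definition 2 (Fragility).** If $f(x)=1$, the fragility $B_f(x)$ is the largest number of disjoint intervals $J$ that each satisfy $f(x^J)=0$. If $f(x)=0$, then $B_f(x)=0$.

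As in [6, 7, 8], we remove states one at a time by fixing random parts of the input. The new ingredient is that we keep separate accounts of upward and downward changes.

Take as states at time $t$ the distinct functions $f(x_1,\dots,x_t,\cdot)$, ordered pointwise. There are at most $w$ of them. Any filling of an interval of slots induces an order-preserving map on states, and this map increases with the filling. Maps are compared pointwise, and $a<b$ means $a\le b$ and $a\ne b$.

**Definition 3 (Stage).** A stage of width $v$ consists of the following.

1. A partition of the window into consecutive intervals, called cells, numbered $1,\dots,n$.
2. Fixed values for some of the bits, called frozen. The other bits are independent with rate $q$.
3. Sets $A_i$ of states at the cell boundaries, with $A_0=\{f\}$, $A_n=\{0,1\}$ and $|A_i|\le v$ for $i<n$. Every filling of cell $i$ that respects the frozen bits must map $A_{i-1}$ into $A_i$. We write $M_i$ for this random map and $P_i$ for its law.
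4. Weights $W_i(a,b)\ge0$ on the pairs $a<b$ in the support of $P_i$.

The *sensitivity* of the stage is
$$\sigma=\sum_i\sum_{a<b}W_i(a,b)\,\big(\mathbb E[f\mid M_i=b]-\mathbb E[f\mid M_i=a]\big).$$
The stage is *$(U,D)$-bounded* if, for all cells and all maps in their supports,
$$\sum_bW_i(a,b)\le D\,P_i(a),\qquad \sum_aW_i(a,b)\le P_i(b)\min\left\{U,\ D\log\frac{e\,P_i(\le b)}{P_i(b)}\right\}.\tag{3}$$

In the *initial stage*, each slot is a cell and nothing is frozen. The two maps of a slot receive weight $1$ if they differ. This stage has width $w$, is $(C,C)$-bounded, and has sensitivity $\phi_f'(q)$.

In a stage of width $v\ge2$, call a map *full* if its image has $v$ elements, and *deficient* otherwise. Full maps are bijections, so a cell has at most $g$ of them. Distinct full maps are incomparable. Indeed, if $a\le b$, then $b\circ a^{-1}$ permutes a finite ordered set and moves every element weakly upward, so it is the identity.

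We *merge* a stage as follows. Select each cell independently with probability $1/2$, and freeze the remaining bits of the selected cells at random values of rate $q$. Cut after every selected cell $i<n$ whose map is deficient, and replace $A_i$ by the image of that map. The intervals between cuts are the cells of a stage of width $v-1$.

To define its weights, consider one new cell. A *configuration* $\omega$ assigns a map $\omega_j$ in the support of $P_j$ to each unselected old cell $j$ inside it. Its probability is $P(\omega)=\prod_jP_j(\omega_j)$, and it is *full* if all its coordinates are full. An *edge* is a pair of configurations that take values $a<b$ in one coordinate $i$ and have the same full values in all the others. Its weight is
$$W_i(a,b)\prod_{j\ne i}P_j(\omega_j).$$
For maps $a'<b'$ of the new cell, let $W'(a',b')$ be the total weight of the edges whose ends induce $a'$ and $b'$. We write $P'$ for the law of the new map and $\sigma'$ for the new sensitivity.

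If $\omega_j$ is full, define the odds
$$o_j^+(\omega)=\frac{P_j(>\omega_j)}{P_j(\omega_j)},\qquad o_j^-(\omega)=\frac{P_j(<\omega_j)}{P_j(\omega_j)}.$$
If $\omega_j$ is deficient, set both to $0$.

**Lemma 2.** *Let $F$ be a set of configurations, each with at most one deficient coordinate. Let $F^+$ (respectively $F^-$) be the set of configurations weakly above (below) a member of $F$. For either sign,*
$$\sum_{\omega\in F}P(\omega)\prod_j\left(1+\frac{o_j^\pm(\omega)}{2g}\right)\le 2P(F^\pm).$$

*Proof.* The two signs are symmetric, so take the plus sign. Expanding the product gives a term $P(\omega')(2g)^{-r}$ for each $\omega\in F$ and each $\omega'$ obtained by strictly raising $r\ge0$ full coordinates of $\omega$. The raised coordinates are deficient.

If $\omega'$ has $s$ deficient coordinates, it arises from at most $g^s$ full configurations, with $r=s$. It arises from at most $sg^{s-1}$ others, with $r=s-1$. Its total coefficient is therefore at most $2^{-s}+s2^{1-s}\le2$. ∎

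**Lemma 3.** *Merge a $(U,D)$-bounded stage of width $v$, where $2\le v\le w$, and let $R\ge1$.*

*(i) We have $\sigma\le8\,\mathbb E\sigma'$, and in every new cell*
$$\sum_{a'}W'(a',b')\le P'(b')\left[U+CD\log\frac{e\,P'(\le b')}{P'(b')}\right].\tag{4}$$

*(ii) Deleting suitable edges makes the new stage $(U',D')$-bounded, with*
$$U'=C(U+LD),\qquad D'=CR(U+D).$$
*The deletion lowers its sensitivity by at most $3Ue^{-R/(4g)}\,\mathbb E[B_f\mid\text{frozen bits}]+CU'/N$.*

*Proof.* (i) Expand $\sigma$ over $i$, over $a<b$ and over the maps of all other cells. Every term is nonnegative. A term is counted in $\sigma'$ whenever cell $i$ is unselected and the nearest deficient cell on each side, if there is one, is selected. This has probability at least $1/8$, which gives the first claim.

An end $\omega$ of an edge that is not full has exactly one deficient coordinate, and the edge changes that coordinate. So by (3), the edges whose lower end is such an $\omega$ weigh at most $DP(\omega)$ in total. Those whose upper end is such an $\omega$ weigh at most $UP(\omega)$. The latter bound accounts for the term $U$ in (4).

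Now let $\omega$ be full. The first inequality of (3) gives $\sum_aW_i(a,\omega_i)\le DP_i(<\omega_i)$. Together with the second, it shows that the edges with upper end $\omega$ weigh at most
$$DP(\omega)\sum_i\min\{o_i^-,\,1+\log(1+o_i^-)\}\le CDP(\omega)\log\prod_i\left(1+\frac{o_i^-}{2g}\right).$$
Sum over the set $F$ of full configurations that induce $b'$. By Jensen's inequality and Lemma 2, the sum is at most $CDP(F)\log(2P(F^-)/P(F))$. We have $P(F^-)\le P'(\le b')$ and $P(F)\le P'(b')$. Since $u\log(eA/u)$ increases on $(0,A]$, this proves (4).

(ii) Put $r(\omega)=\sum_j\min\{1,o_j^+(\omega)\}$. By (3), the edges with a given full lower end $\omega$ weigh at most
$$P(\omega)\sum_i\min\{D,Uo_i^+\}\le(U+D)\,r(\omega)P(\omega).$$
Delete the edges whose lower end is full and has $r(\omega)>R$. The first inequality of (3) then holds with $D'$.

To bound the loss in a new cell $J$, condition on all bits outside $J$. An edge contributes only if $f=0$ at its lower end and $f=1$ at its upper end. Let $F$ be the set of upper ends of the deleted edges that contribute, and suppose that it is nonempty. By monotonicity, $f(x^J)=0$, while $f=1$ throughout $F^+$.

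Each $\omega\in F$ has exactly one deficient coordinate and satisfies $r(\omega)>R-1$. Moreover,
$$\prod_j\left(1+\frac{o_j^+(\omega)}{2g}\right)\ge e^{r(\omega)/(4g)}.$$
By Lemma 2, the loss is at most
$$UP(F)\le 3Ue^{-R/(4g)}\Pr\big[f(x)=1,\ f(x^J)=0\big],$$
where the probability is conditional on the frozen bits and the bits outside $J$. Averaging over the outside bits and summing over the disjoint cells $J$ gives the term involving $B_f$.

Finally, delete the edges whose upper end induces a map with $P'(b')<N^{-2}$. There are at most $N$ cells and $w^w$ maps per cell, so by (4) this costs at most $C(U+LD)/N$. For the remaining maps, the logarithm in (4) lies between $1$ and $1+2L$. This gives the second inequality of (3) with $U'$ and $D'$. ∎

**Lemma 4 (Sensitivity and fragility).** *Let $f$ be a monotone $w$-state classifier, let $q\in[\theta,(1+\theta)/2]$, and let $1\le R\le8gL$. With $T=L^kR^{\,w-2-k}$,*
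$$\phi_f'(q)\le CT\left[h(\phi_f(q))+e^{-R/(4g)}\,\mathbb E_qB_f+\frac1N\right].$$

*Proof.* Starting from the initial stage, apply both parts of Lemma 3 a total of $w-2$ times. One application multiplies $U+D$ by at most $CL$. Two consecutive applications multiply it by at most $CLR$, because
$$U''=C(U'+LD')\le CLR(U+D),\qquad D''=CR(U'+D')\le CLR(U+D).$$
Since $k=\lceil (w-2)/2\rceil$, all the parameters that occur are at most $CT$. Frozen bits are drawn from their true law, so the expected deletion losses sum to at most $CT(e^{-R/(4g)}\mathbb E_qB_f+1/N)$.

The resulting stage has width $2$. Merge it once more, using only part (i). Every cell except the last now has just one possible map, and the map of the last cell is the verdict. By (4), the sensitivity is at most $CT\,h(\Pr[f=1\mid\text{frozen bits}])$. Take expectations and use the concavity of $h$. ∎

### 3.2 Form of players' strategies

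#### 3.2.1 Spy's strategy

**Lemma 5.** *Under (2),*
$$V_w\ge\frac{c}{L^{w-2}\log L},\qquad V_w^{\rm mon}\ge\frac{c}{L^k(\log L)^{w-1-k}}.$$

*Proof.* Suppose that a function $F$ with values in $[0,1]$ satisfies
$$F'(\tau)\le CT\,\big[h(F(\tau))+1/N\big],\qquad 0\le\tau\le(1-\theta)/2,\tag{5}$$
where $L\le T\le CL^{w-2}$. The bracket is at most $C(F+L^{-w})\log L$. Integrating up to $\tau_*=c/(T\log L)$, with $c$ small, gives
$$F(\tau_*)-\lambda F(0)\le\lambda L^{-w}=o(\tau_*).\tag{6}$$

*General classifiers.* For monotone $f$, take $F(\tau)=\phi_f(\theta+\tau)$ and $R=8gL$. Since $B_f\le N$, Lemma 4 gives (5) with $T=L^{w-2}$. By Lemma 1, inequality (6) then holds for every $w$-state classifier. So by (1), independent hits at rate $\theta+\tau_*$ guarantee an expected excess loss of at least $(1-o(1))\tau_*$.

*Monotone classifiers.* Consider the indexed family of intervals
$$\big(i2^j,(i+2)2^j\big]\cap[1,N],\qquad 0\le j\le\lceil\log_2N\rceil,\quad 0\le i<N/2^j.$$
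Each slot lies in at most $4L$ of them. An interval whose length is in $(2^{j-1},2^j]$ lies in a member of scale $j$, and each such member contains at most three disjoint intervals with lengths in that range. Hence, for monotone $f$, we have $B_f(x)\le3n_f(x)$, where $n_f(x)$ counts the members $J$ with $f(x)=1$ and $f(x^J)=0$.

Let $\eta=1/(8L)$. The spy draws independent hits at rate $\theta+\tau$. He then erases each member of the family independently with probability $1-e^{-\eta\tau}$. His expected hit rate is at least
$$(\theta+\tau)(1-\tau/2)\ge\theta+\tau/2.$$

Let $F(\tau)$ be his detection probability, so that $F(0)=\phi_f(\theta)$. Given the erased set $E$, the classifier acts on the original draw as a monotone $w$-state classifier $f_E$. The fragility of $f_E$ at that draw equals $B_f$ at the final sequence $x$. Differentiating in both the hit rate and the erasure probability gives
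$$F'(\tau)=\mathbb E\,\phi_{f_E}'(\theta+\tau)-\eta\,\mathbb E\,n_f(x).$$

Apply Lemma 4 with $R=4gw\log L$. Its fragility term is at most $CTL^{-w}\mathbb E\,n_f$, which is at most $\eta\,\mathbb E\,n_f$. By the concavity of $h$, inequality (5) holds with $T=L^k(\log L)^{w-2-k}$. By (1) and (6), the spy guarantees at least $(1/2-o(1))\tau_*$. ∎

Integrating a derivative bound to obtain a coin theorem appears in an argument of Tal recorded in [11]. Balancing the derivatives in two parameters is familiar from percolation [12].

#### 3.2.2 Defender's strategy

The defender uses AND–OR amplification, in the tradition of Ajtai, Valiant and Amano [13, 14, 15]. The difficulty is that the spy's hits need not be spread evenly. Set
$$K=\lceil\log L\rceil^{w},\qquad S=\lceil\log L\rceil^{w-1},\qquad \nu=\lceil e^{L/K}\rceil,\qquad \ell=\lfloor L/K^5\rfloor.$$
For $0\le s\le S$, divide the window into consecutive *level-$s$ blocks* of length $\nu^s$. We ignore a final segment of fewer than $\nu^S=N^{o(1)}$ slots, which changes hit rates by at most $N^{-1+o(1)}$.

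**Definition 4 (Probe).** A probe of level $s$ is a randomized rule that examines a level-$s$ block and may fire. The two probes of level and depth $0$ are HIT and MISS, which fire on a $1$ and on a $0$ respectively.

Let $G$ be a probe of level $s$, and let $s'>s$. The level-$s'$ probes $\mathrm{ALL}_m(G)$, $\mathrm{SOME}_m(G)$ and $\mathrm{NONE}_m(G)$ run independent copies of $G$ on $m$ independent uniform level-$s$ subblocks. They fire when all, some or none of the copies fire. Their depth exceeds that of $G$ by one.

The *nominal probability* $\rho(G)$ is $\theta$ for HIT and $1-\theta$ for MISS. The three gates turn $\rho$ into $\rho^m$, $1-(1-\rho)^m$ and $(1-\rho)^m$ respectively.

Fix a sequence $x$. On each block of the level of $G$, let $Y^G$ be the firing probability of $G$ divided by $\rho(G)$. We view $Y^G$ as a function on the window and write $Y^G_{s'}$ for its average over level-$s'$ blocks. In Lemmas 6–8, $\mathbb E$ and "measure" refer to a uniformly chosen slot.

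We use two families of probes.

- The family $\mathcal M$ consists of $G_1=\mathrm{ALL}_\ell(\mathrm{HIT})$ and, for $1\le j<k$, of $G_{j+1}=\mathrm{ALL}_\ell(\mathrm{SOME}_m(G_j))$ with $m=\lceil L^{-w}/\rho(G_j)\rceil$. Each gate raises the level by one.
- The family $\mathcal G$ consists of all probes obtained from HIT or MISS by at most $w-2$ operations $G\mapsto\mathrm{NONE}_m(G)$ with $m=\lceil\ell/\rho(G)\rceil$. All increasing choices of levels up to $S$ are allowed.

Both families have at most $(\log L)^C$ members, all of depth at most $w-2$. Every member of positive depth satisfies $e^{-C\ell\log L}\le\rho\le e^{-c\ell}$.

The *test* of a member $G$ of positive depth is defined as follows. Multiply the number of inputs of its outer gate by $K^3$, which raises both $\rho$ and $Y^G$ to the power $K^3$. Run this probe on $\lceil L^{-w}/\rho^{K^3}\rceil$ independent uniform blocks of the window, and raise an alarm if any run fires. All samples are drawn in advance. If any gate, including this last one, draws the same block twice, the test never raises an alarm.

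We say that $x$ *passes* the test if $\mathbb E\,(Y^G)^{K^3}\le L^{w+1}$.

**Lemma 6.** *Each test is a mixture of $w$-state classifiers, and these are monotone if $G\in\mathcal M$. Its false alarm probability is at most $2L^{-w}$. It detects every sequence that does not pass it with probability $1-o(1)$, uniformly in the sequence and the test.*

*Proof.* The total number of samples is at most $\exp(CK^3\ell\log L)=\nu^{o(1)}$, and every gate chooses among at least $\nu$ blocks. So a repetition has probability $o(1)$.

Without repetitions, the test is a formula of depth at most $w-1$ in which sibling subformulas read disjoint intervals. To evaluate it from left to right, consider the gates above the next input. It suffices to remember the highest of them that is already decided, or that none is. Each gate can be decided early in only one way, so $w$ states suffice. The formulas from $\mathcal M$ contain no negation, so they are monotone.

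Such a formula reads distinct slots, so the spammer fires each of its probes with the nominal probability. A union bound gives the false alarm estimate. If $x$ does not pass, then, ignoring the repetition rule, the probability that no run fires is at most $\exp(-L^{-w}L^{w+1})=1/N$. ∎

**Lemma 7.** *If $x$ passes all tests from $\mathcal M$, then $|x|/N\le\theta+\ell^{-k}$.*

*Proof.* Since $L^{2(w+1)/K^3}\to1$, passing implies $\mathbb EY^{G_j}\le2$ and $\mathbb E(Y^{G_j})^2\le2$.

Consider a SOME gate on a block where its input has average ratio $y$. It fires with probability at least $m\rho y-(m\rho y)^2/2$, and its nominal probability is at most $m\rho\le2L^{-w}$. So its ratio is at least $y-L^{-w}y^2$. An ALL gate turns an average ratio $y$ into $y^\ell\ge1+\ell(y-1)$.

Put $G_0=\mathrm{HIT}$ and $e_j=\mathbb EY^{G_j}-1$. We have shown that $e_{j+1}\ge\ell(e_j-2L^{-w})$ and $e_k\le1$. Thus $e_0\le\ell^{-k}+4L^{-w}$. The hit rate is $\theta(1+e_0)$ up to the ignored slots, and $\theta<1$. ∎

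**Lemma 8.** *If $x$ passes all tests from $\mathcal G$, then $|x|/N\le\theta+(4/\ell)^{w-2}$.*

*Proof.* Put $\gamma=2/K^2$ and $\xi_0=2L^{w+1}e^{-K}$. For every member of positive depth, passing gives
$$\mathbb E\big[(1+Y^G)\,\mathbf 1_{Y^G>1+\gamma}\big]\le2L^{w+1}(1+\gamma)^{1-K^3}\le\xi_0.\tag{7}$$
The ratios of HIT and MISS are bounded. Hence, for every $G\in\mathcal G$ and every set $X$ of measure at most $2\xi$, where $\xi\ge\xi_0$,
$$\mathbb E[Y^G\mathbf 1_X]\le C\xi.\tag{8}$$

Below, "almost everywhere" (a.e.) means outside an exceptional set, whose measure we track as follows. Each step uses exceptional sets of measure at most some $\xi\ge\xi_0$ and produces one of measure at most $L^{3w}\xi$. Every chain of steps has length $O(\log L)$. Since $K\ge(\log L)^3$, all exceptional sets have measure at most $e^{-K+O((\log L)^2)}\le e^{-K/2}$.

Let $G'=\mathrm{NONE}_m(G)\in\mathcal G$ have level $s'$. With $\rho=\rho(G)$, put
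$$\ell_G=\frac{m\rho}{1-\rho}\in[\ell,C\ell],\qquad z=\ell_G\,(Y^G_{s'}-1).$$
Then $Y^{G'}=(1-z/m)^m$, so
$$1-z\le Y^{G'}\le e^{-z}.\tag{9}$$
In particular, (7) shows that $z\ge-\gamma$ a.e.

Let $\varepsilon_j=(4/\ell)^{w-2-j}$. We prove the following claim by downward induction on $j$. There is an integer $d_j\le\lceil\log L\rceil^{w-2-j}$ such that every $G\in\mathcal G$ of depth $j$ and level $s\le S-d_j$ satisfies
$$(-1)^{w-j}\,\big(Y^G_{s+d_j}-1\big)\le\varepsilon_j\quad\text{a.e.}\tag{10}$$
For $j=w-2$, this follows from (7) with $d_j=0$. Assume it for some $j\ge1$, and let $G$ have depth $j-1$ and level $s$.

*Case 1: $w-j$ is even.* Set $d_{j-1}=d_j+1$ and take $G'$ at level $s+1$. Average the left inequality of (9) over blocks of level $s+d_{j-1}$. Then (10) for $G'$ gives
$$1-Y^G_{s+d_{j-1}}\le\varepsilon_j/\ell\le\varepsilon_{j-1}\quad\text{a.e.}$$

*Case 2: $w-j$ is odd.* Here $d_j\ge1$ and $\varepsilon_j\le4/\ell$. We improve a crude upper bound by a factor $K$ at each of several successive levels. Let $n$ be the least integer with $K^n\varepsilon_{j-1}\ge K$, so that $n=o(\log L)$. Set
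$$d_{j-1}=1+nd_j,\qquad s_i=s+1+id_j,\qquad \Delta_i=K^{n-i}\varepsilon_{j-1}.$$
It suffices to show that $Y^G_{s_i}-1\le\Delta_i$ a.e. for $i=0,\dots,n$. For $i=0$, this follows from (7) and Markov's inequality, or from boundedness if $G$ has depth $0$.

Suppose that it holds for some $i<n$. Take $G'$ at level $s_i$ and put $Z=\ell_G\Delta_i$, so that $Z/K\ge4\varepsilon_j$. The set $X=\{z\notin[-\gamma,Z]\}$ is a union of level-$s_i$ blocks and is contained in the union of two exceptional sets. Let $\tilde z$ equal $z$ outside $X$ and $0$ on $X$.

Write $\langle\cdot\rangle$ for the average over a level-$s_{i+1}$ block. By (10) for $G'$, and by (8) with Markov's inequality, almost every such block satisfies
$$\langle Y^{G'}\rangle\ge1-\varepsilon_j,\qquad \big\langle(1+Y^G_{s_i}+Y^{G'})\mathbf 1_X\big\rangle\le L^{-2w}.$$
On these blocks, (9) yields
$$\langle1-e^{-\tilde z}\rangle\le(1+o(1))\varepsilon_j,\qquad \langle|z-\tilde z|\rangle\le L^{1-2w}=o(\varepsilon_j).\tag{11}$$
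Suppose that $Y^G_{s_{i+1}}-1>\Delta_{i+1}$ on one of them. Then $\langle\tilde z\rangle\ge(1-o(1))Z/K$. There are two possibilities.

- If $Z\le1/2$, then for $u\in[-\gamma,Z]$ we have
$$1-e^{-u}\ge u-u^2\ge(1-Z+\gamma)u-\gamma Z.$$
Hence $\langle1-e^{-\tilde z}\rangle\ge(1/2-o(1))Z/K\ge(2-o(1))\varepsilon_j$.
- If $Z>1/2$, then $1-e^{-u}\ge u/(3Z)-2\gamma$ for $u\in[-\gamma,Z]$, by concavity when $u\ge0$ and directly when $u<0$. Hence $\langle1-e^{-\tilde z}\rangle\ge(1/3-o(1))/K$, whereas $\varepsilon_j\le4/\ell=o(1/K)$.

Both contradict (11), and the induction is complete.

Finally, apply (10) with $j=0$, to HIT if $w$ is even and to MISS if $w$ is odd. In either case the hit rate is at most
$$\theta+\max\{\theta,1-\theta\}\,\varepsilon_0+e^{-K/2}+N^{-1+o(1)}\le\theta+\varepsilon_0.\qquad∎$$

These lemmas combine to give the main result.

**Theorem.** *Fix $w\ge3$, $0<\theta<1$, $\lambda>1$ and $\kappa>1-\theta$, and let $k=\lfloor(w-1)/2\rfloor$. There are constants $c,C>0$ such that, for all sufficiently large $N$,*
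$$\frac{c}{(\log N)^{w-2}\log\log N}\ \le\ V_w\ \le\ \frac{(\log\log N)^C}{(\log N)^{w-2}},$$
$$\frac{c}{(\log N)^{k}(\log\log N)^{w-1-k}}\ \le\ V_w^{\rm mon}\ \le\ \frac{(\log\log N)^C}{(\log N)^{k}}.$$
*In particular, if $w\ge4$ and $N$ is sufficiently large, every NE of the $w$-state game gives positive probability to a classifier that is not monotone.*

*Proof.* The lower bounds are Lemma 5. For the upper bounds, use the family $\mathcal G$ with $\varepsilon=(4/\ell)^{w-2}$, or the family $\mathcal M$ with $\varepsilon=\ell^{-k}$.

Fix $\beta$ with $(1-\theta)/\kappa<\beta<1$. With probability $\beta$, the defender runs the test of $G_1$. Otherwise he runs a uniformly chosen test from the family. Let $x$ have excess $\delta=|x|/N-\theta$ and detection probability $\pi$.

- If $\delta\ge L^{-1/2}$, Jensen's inequality gives $\mathbb E(Y^{G_1})^{K^3}\ge\exp(cL^{1/2}/K^2)>L^{w+1}$. By Lemma 6, $\kappa\pi\ge\kappa\beta(1-o(1))\ge1-\theta\ge\delta$.
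- If $\varepsilon<\delta<L^{-1/2}$, then $x$ fails some test of the family, by Lemma 7 or Lemma 8. Thus $\pi\ge(\log L)^{-C}$, and again $\kappa\pi\ge\delta$.
- Otherwise $\delta\le\varepsilon$.

So $\delta-\kappa\pi\le\varepsilon$ for every $x$. By (1) and Lemma 6, the expected excess loss is at most $\varepsilon+2\kappa\lambda L^{-w}$. This proves the upper bounds.

If $w\ge4$, then $k<w-2$, so $V_w<V_w^{\rm mon}$ for large $N$. A NE strategy supported on monotone classifiers would make the two values equal. ∎

## 4 Illustration of the Results

Table 1 lists the exponent $a$ for which the value is $(\log N)^{-a+o(1)}$.

**Table 1: Exponent of the excess loss under (2)**

| Number of states | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| All classifiers | 1 | 2 | 3 | 4 | 5 | 6 |
| Monotone classifiers | 1 | 1 | 2 | 2 | 3 | 3 |

The gap first appears at two bits of memory, that is, at $w=4$. With four states the defender can run the test of $\mathrm{NONE}(\mathrm{NONE}(\mathrm{HIT}))$. It raises an alarm if, in some long block, every one of a great many samples contains a hit. This test is monotone. It is sensitive to an evenly spread excess of hits, because such an excess makes silent samples rarer.

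The spy of Lemma 5 supplies the missing silent samples deliberately. He does not know the defender's block lengths, so he inserts silences at all scales. They cost him at most half of his excess hits, and they can only help him against a monotone classifier.

The defender's remedy is to run, with some probability, the test of $\mathrm{NONE}(\mathrm{HIT})$, which raises an alarm on a sample with *no* hits. The proof of Lemma 8 uses this test through the bound $z\ge-\gamma$. A spy who must avoid unusually quiet blocks can no longer use them to offset his excess elsewhere.

## 5 Conclusion

For a Bernoulli spammer and a fixed number of memory states, we determined the value of the intruder classification game under (2), up to powers of $\log\log N$. Monotone rules lose nothing when memory is unrestricted [2], and they lose nothing against independent hits at a fixed higher rate (Lemma 1). When memory is bounded and the spy is strategic, they lose about half of the exponent.

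The strategies constructed here attain these orders but are not claimed to be exact equilibria. The bounds are asymptotic, and their constants are not suited to practical window lengths. It remains open to find the exact powers of $\log\log N$ and to treat memory that grows with $N$.
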